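# Pooled Prototype Aggregation: Convergence of FedPAC with a Near-Optimal Error Floor under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPAC learns representations from decentralized unlabeled data by averaging model parameters and fitting global prototypes to the unordered pool of local prototypes. Its convergence theorem assumes that the server's fitting objective approximates the true gradient, and the resulting bound has an error floor that no learning rate removes. We replace this assumption by a symmetry that the training loss already has: it is unchanged when the prototypes are renumbered. With a new server objective, and the same clients and messages, we prove convergence with linear speedup up to a floor of approximately $\Phi=L\eta(\sigma^2+EH^2)$. Here $L$ is the smoothness constant, $\eta$ the local learning rate, $E$ the number of local steps, $\sigma^2$ the gradient variance and $H^2$ the client dissimilarity. The floor vanishes with $\eta$, and the bound does not depend on the number, dimension or separation of the prototypes. We also prove that no server working from the pool can guarantee less than $\Phi/2$, whatever its memory or number of rounds. This determines the optimal floor up to a factor that tends to two as $L\eta E\to0$.

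## 1 Introduction

Federated learning (McMahan et al., 2017) trains one model on data that remain with the clients. Without labels, clients with different data can learn incompatible feature spaces. The paper *FedPAC: Consistent Representation Learning for Federated Unsupervised Learning under Data Heterogeneity* addresses this with $K$ shared prototypes. Its server pools the local prototypes, disregards their indices, and takes $U$ gradient steps on a surrogate objective built from optimal transport.

With $M$ of $N$ clients per round and initial gap $\Delta$, Theorem 2 of that paper states

$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(\psi_r)\|^2\le\frac{\Delta}{R\Gamma_1}+\frac{\Gamma_2}{\Gamma_1},\qquad\text{where}\quad \frac{\Gamma_2}{\Gamma_1}\ge U\zeta^2+\frac{2N\sigma^2}{ME}. \tag{1}$$

Two difficulties remain. The first is **unverified surrogate accuracy**. The constant $\zeta^2$ is an assumed bound on the squared error of the surrogate gradient, and nothing in the algorithm makes it small. The second is an **irreducible error floor**, since the lower estimate in (1) holds for all learning rates. Section 6 shows that the original surrogate can stall even with one noiseless client, and that (1) can fail for large $U$.

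Standard analyses of federated averaging do not resolve these difficulties, because they require the server to know which local prototype came from which global one. The pool does not determine this correspondence when prototypes are closer together than the length of a local update.

We show that the correspondence is unnecessary. At any point, the gradient of a symmetric smooth loss is obtained by evaluating the gradient of one smooth potential at each prototype. The change in such a potential can be computed from the pool. A server that guards against all smooth potentials therefore decreases the true loss, up to a second-order error.

Our contributions are as follows. (1) We give a convex aggregation objective whose descent guarantee needs no assumption on surrogate accuracy. (2) We prove convergence with the leading terms known for federated averaging with indices, and with a floor proportional to $\eta$. For nonnegative losses, the bounded-gradient assumption is removed as well. (3) We prove a lower bound on the floor for all pooled servers, which matches in $L$, $\eta$, $E$, $\sigma$ and $H$.

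## 2 Related Work

### 2.1 Nonconvex Federated Optimization

Karimireddy et al. (2020) and Yang et al. (2021) prove linear speedup for federated averaging with separate client and server rates. Wang et al. (2026) treat partial participation without bounded dissimilarity, building on the use of function values to control gradients (Khaled & Richtárik, 2023). Our treatment of sampling and local drift follows these works. They all aggregate coordinates by index, as do faster variance-reduced methods, and we do not claim a better rate in that setting. General results on biased gradients (Ajalloeian & Stich, 2020) take the bias as given, as (1) does.

### 2.2 Prototype and Transport-Based Aggregation

FedProto (Tan et al., 2022) and uFedProto (Telila et al., 2026) average prototypes by index and analyze local objectives. Orchestra (Lubana et al., 2022) clusters pooled centroids and bounds downstream error. GCA (Park et al., 2026) gives a full-batch stationarity analysis for a joint encoder and clustering objective. Matched averaging (Wang et al., 2020) and transport-based fusion (Singh & Jaggi, 2020) align permutable units before averaging them. The closest guarantee we know for pooled aggregation is (1), and we know of no earlier lower bound for it.

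### 2.3 Potentials and Unlabeled Particles

We use the smooth interpolation theorem of Wells (1973) and Le Gruyer (2009), in the form given by Taylor et al. (2017), together with the cycle argument of Rockafellar (1966). Lemma 1 is a finite counterpart of the gradient structure of derivatives on Wasserstein space (Gangbo & Tudorascu, 2019). The dual of our server objective is a smoothness-constrained version of action matching (Neklyudov et al., 2023) and of the self-test loss (Gao et al., 2024; Wei & Lu, 2026), which learn dynamics from unlabeled snapshots. Our lower bound uses classical Bernoulli convolutions and the rare-event oracle idea of Arjevani et al. (2023).

## 3 Preliminaries

Let $\psi=(\theta,\rho)$, where $\theta$ is the model and $\rho=(p_1,\dots,p_K)\in(\mathbb R^d)^K$ lists the prototypes. The objective is $F=\sum_{n=1}^Nw_nF_n$, with $w_n\ge0$ and $\sum_nw_n=1$. Put $\Delta=F(\psi_0)-\inf F$.

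A function is $L$-smooth if its gradient is $L$-Lipschitz. We call $F$ *symmetric* if it is invariant under permutations of $p_1,\dots,p_K$. The FedPAC loss is symmetric. Its representation term does not involve the prototypes. Renumbering them permutes the columns of the assignment and similarity matrices in the same way, which preserves the semantic term.

For $\chi:\mathbb R^d\to\mathbb R$, write $\nabla\chi(\rho)=(\nabla\chi(p_k))_{k\le K}$. Superscripts $\theta$ and $\rho$ denote the two parts of a vector.

## 4 Method

### 4.1 Client-Side Training

The server broadcasts $\psi$ to a set $S$ of $M$ clients. As in the FedPAC analysis, client $n$ takes $E$ stochastic gradient steps with rate $\eta$ and reaches $\psi_n^E=(\theta_n^E,y_{n,1},\dots,y_{n,K})$. Define

$$a_n=\frac{Nw_n}{M},\qquad v_n=\psi_n^E-\psi,\qquad v=\sum_{n\in S}a_nv_n,\qquad V=\sum_{n\in S}a_n\|v_n^\rho\|^2 .$$

The *pool* is the multiset of points $y_{n,k}$ with weights $a_n$ and with the indices removed. In general it determines neither $v^\rho$ nor $V$. Together with $\rho$, it does determine

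$$D(\chi)=\sum_{n\in S}a_n\sum_{k=1}^K\big(\chi(y_{n,k})-\chi(p_k)\big).$$

For every 1-smooth $\chi$, Taylor's inequality gives

$$\big|D(\chi)-\langle\nabla\chi(\rho),v^\rho\rangle\big|\le V/2. \tag{2}$$

### 4.2 Server-Side Aggregation

Given a server rate $s>0$, the next iterate is $\psi^+=(\theta+sv^\theta,\ \rho+z)$, where $z$ minimizes

$$\mathcal L(z)=\tfrac12\|z\|^2+\sup_{\chi\ 1\text{-smooth}}\big\{\langle\nabla\chi(\rho),z\rangle-sD(\chi)\big\}. \tag{3}$$

This objective replaces FedPAC's fidelity and uniformity losses. The model update is unchanged apart from the rate $s$. With equal weights, $s=1$ gives ordinary averaging, and $s=M/N$ gives the update used in the FedPAC proof. Appendix A computes the minimizer by a finite convex program.

Exact minimization is not required. We call $z$ *$\delta$-admissible* if

$$\mathcal L(z)\le\tfrac{s^2}2\|v^\rho\|^2+\tfrac s2V+\delta. \tag{4}$$

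By (2), the unobserved vector $sv^\rho$ is 0-admissible. Hence every $\delta$-approximate minimizer of $\mathcal L$ is $\delta$-admissible.

A cheaper rule is available for equal weights. Let $y_1,\dots,y_{MK}$ list the pool. Let $\mathbf Q$ be FedPAC's balanced transport plan between the pool and $\rho$, with entropic parameter $\varepsilon_{\rm ot}\ge0$. The *centroid rule* is the barycentric step (cf. Cuturi & Doucet, 2014)

$$z_k=s\Big(K\sum_i\mathbf Q_{ik}y_i-p_k\Big). \tag{5}$$

## 5 Convergence Analysis

We first bound the decrease in one round, then prove global convergence, and finally show that the floor is nearly optimal. Assumptions and proofs are in Appendix B. Assumptions 1, 2, 3 and 5 are those of FedPAC. Assumption 4′ weakens its gradient bound to a dissimilarity bound $H^2$. Assumption 6′, which is symmetry, replaces its surrogate-error assumption.

**Theorem 1** (Sufficient Decrease without Indices). *Let $F$ be $L$-smooth and symmetric. For any local updates and any $\delta$-admissible $z$,*

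$$F(\psi^+)\le F(\psi)+s\langle\nabla F(\psi),v\rangle+\frac{Ls^2}2\|v\|^2+LsV+L\delta .$$

The first three terms are the usual descent bound for averaging by index. Losing the indices costs only $LsV$, even if prototypes coincide.

To state the global result, define

$$\alpha=s\eta E,\qquad\kappa=L\eta E,\qquad\omega=N\max_nw_n,\qquad q=\frac{\omega(N-M)}{M(N-1)},$$

$$\beta=L\alpha(1+q),\qquad\nu^2=\frac{\omega\sigma^2}{ME}+qH^2,\qquad\Phi=L\eta(\sigma^2+EH^2),$$

with $q=0$ when $M=N$.

**Theorem 2** (Global Convergence). *Let Assumptions 1–3, 4′, 5 and 6′ hold, with $\kappa\le1/16$ and $\beta\le1/4$. Suppose the update in round $r$ is $\delta_r$-admissible and $\mathbb E\delta_r\le\delta$. Then*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(\psi_r)\|^2\le\frac1{1-\beta-\sqrt\kappa}\left(\frac{\Delta}{\alpha R}+L\alpha\nu^2+(1+2\sqrt\kappa)\Phi+\frac{L\delta}\alpha\right). \tag{6}$$

*For rule (3), with $\alpha=\min\{1/(4L(1+q)),\sqrt{\Delta/(L\nu^2R)}\}$, the right side is at most*

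$$\frac{8(1+q)L\Delta}R+4\sqrt{\frac{L\Delta\nu^2}R}+3\Phi. \tag{7}$$

Unlike (1), this bound tends to zero under a suitable choice of rates. With equal weights and $\eta=O(1/R)$, its leading term has order

$$\sqrt{\frac{L\Delta}{MR}\Big(\frac{\sigma^2}E+\frac{N-M}{N-1}H^2\Big)} .$$

This is the leading term for averaging by index in Karimireddy et al. (2020).

The FedPAC loss is also nonnegative, which makes a heterogeneity bound unnecessary.

**Corollary 1** (Arbitrary Heterogeneity). *Let Assumptions 1–3, 5 and 6′ hold, let every $F_n\ge0$, and put $F_0=F(\psi_0)>0$. With the rates given in Appendix B.2, rule (3) satisfies*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(\psi_r)\|^2=O\left(\frac{(1+q)LF_0}R+LF_0\sqrt{\frac qR}+\sqrt{\frac{LF_0\,\omega\sigma^2}{MER}}\right).$$

**Corollary 2** (Centroid Rule). *In the setting of Theorem 2, suppose the weights are equal and the stochastic gradients have second moment at most $G^2$. Then rule (5) satisfies (6) with*

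$$\frac{L\delta}\alpha=\frac{L\alpha G^2}2+\frac{(1+s)L\varepsilon_{\rm ot}K\log K}{\eta E}.$$

Thus FedPAC's own assignment, followed by a centroid step, converges at rate $O(R^{-1/2})$ when $s=1$, $\eta\propto R^{-1/2}$ and $\varepsilon_{\rm ot}$ is small enough. This simpler bound does not give linear speedup.

We now fix the clients' $\eta$ and $E$ and ask whether another server could avoid $\Phi$. A *pooled server* observes, in each round, the sampled set, every returned model $\theta_n^E$, and the pool. It chooses each broadcast point, and its output $\psi_R$, as any measurable function of its past observations and private randomness. The original FedPAC server and both of our rules are pooled servers.

**Theorem 3** (Lower Bound for All Pooled Servers). *Fix $L,\sigma>0$, $H\ge0$, integers $E,R,d\ge1$, a rate $\eta>0$ with $\kappa\le1/16$, and $\epsilon\in(0,1/2)$. Take equal weights. If $H>0$, let $M=N$ be even. If $H=0$, let $M\le N$ be arbitrary.*

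*There is a $K$ such that, for every pooled server, some instance with $\Delta\le\Phi/(3L)$ gives*

$$\Pr\Big(\min_{0\le r\le R}\|\nabla F(\psi_r)\|^2\ge(\tfrac12-\epsilon)\Phi\Big)\ge1-\epsilon .$$

*The instance satisfies Assumptions 1–3, 4′, 5 and 6′, and also FedPAC's gradient bound with $G^2=2(\sigma^2+H^2)$.*

In this setting, let $\mathcal E_R$ be the minimax value of $\mathbb E\|\nabla F(\psi_R)\|^2$ for pooled servers. The worst case ranges over all $K$ and all instances whose gap is at most a fixed number no smaller than $\Phi/(3L)$. Apply Theorem 3, and apply Theorem 2 with $\alpha\propto R^{-1/2}$ and a uniformly random iterate as output. This yields

$$\boxed{\ \tfrac12\Phi\ \le\ \lim_{R\to\infty}\mathcal E_R\ \le\ (1+4\sqrt\kappa)\,\Phi\ }$$

Averaging by index has a floor of only $O(\kappa\Phi)$ (Appendix B.2). Discarding the indices therefore makes the floor first order in $\eta$ instead of second order.

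## 6 Examples

**The original surrogate can stall.** Take one client with exact gradients, $K=d=2$, and $F(\rho)=\sum_k\tanh(p_{k,1})\tanh(p_{k,2})$. Start from $p_1=-p_2=(1,0)$. Each summand is even, so the local prototypes form a pair $(y,-y)$.

The server's softmax matrix $\mathbf S$ is then doubly stochastic. If the temperature equals the entropic parameter, as in FedPAC's reported settings, the balanced assignment is $\mathbf Q=\mathbf S/2$. Treating $\mathbf Q$ as a fixed target, the fidelity gradient for $p_k$ is a multiple of $\sum_i(\mathbf Q_{ik}-\mathbf S_{ik}/2)y_i=0$. The uniformity loss only pushes the two prototypes apart along their line.

Hence $p_1=-p_2=(t,0)$ with $t\ge1$ in every round, and $\|\nabla F\|^2=2\tanh^2t>1$ for all learning rates. Here $\Phi=\nu=0$, so (7) gives the rate $O(1/R)$ for rule (3).

**Bound (1) can fail.** Its proof drops a nonnegative term, called $D_2$ there, from an upper bound. To see the effect, let $F$ be smooth, compactly supported, and equal to $\theta\rho$ on $[-2,2]^2$. Take $N=M=E=1$, exact gradients, and the exact surrogate $F(\theta_r,\cdot)$, so that $\zeta=0$. Set both learning rates to $\eta=2/\sqrt U$. One round maps

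$$(\theta,\rho)\mapsto(\theta-\eta\rho,\ \rho-4\theta/\eta),$$

which alternates between $\pm(\eta/2,1)$. The squared gradient norm stays above 1, while $\Gamma_2/\Gamma_1=O(\eta)$. This contradicts (1) for large $U$ and $R$. Our proofs do not use (1).

## 7 Conclusion

Symmetry of the loss is enough to aggregate an unordered pool of prototypes with linear speedup. At a fixed local rate, the best worst-case floor lies between $\Phi/2$ and $(1+4\sqrt\kappa)\Phi$. The exact constant remains open. The lower bound uses general stochastic oracles and a number of prototypes at least exponential in $R$, and its heterogeneity term uses full participation. Smaller floors may therefore be possible for fixed $K$ or for specific losses. We have not evaluated the new rules experimentally.

## A Method Details

We use the following published result.

**Interpolation Theorem** (Wells, 1973; Le Gruyer, 2009; Taylor et al., 2017). *Let $(x_i,g_i,f_i)$ be finitely many triples, with $x_i,g_i$ in a Euclidean space and $f_i\in\mathbb R$. An $L$-smooth function $f$ on that space with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ exists if and only if, for all $i,j$,*

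$$f_j-f_i\le\tfrac12\langle g_i+g_j,x_j-x_i\rangle+\tfrac L4\|x_j-x_i\|^2-\tfrac1{4L}\|g_j-g_i\|^2. \tag{8}$$

**Computing the update.** Consider

$$\min_{\chi\ 1\text{-smooth}}\ \tfrac12\|\nabla\chi(\rho)\|^2+sD(\chi). \tag{9}$$

Only the values and gradients of $\chi$ at the $(M+1)K$ global and local prototypes enter the objective. By (8), problem (9) is a finite convex quadratically constrained program in these variables.

Normalize $\chi(p_1)=0$. By (2), $\nabla\chi(\rho)$ is bounded on each sublevel set, and smoothness then bounds the remaining variables. So a minimizer $\hat\chi$ exists.

Put $\hat z=-\nabla\hat\chi(\rho)$. First-order optimality in (9) says that $\hat\chi$ attains the supremum in (3) at $z=\hat z$. Consequently, for every $z$,

$$\mathcal L(z)\ge\tfrac12\|z\|^2-\langle\hat z,z\rangle-sD(\hat\chi)=\mathcal L(\hat z)+\tfrac12\|z-\hat z\|^2 .$$

Thus $\hat z$ is the unique minimizer of (3).

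## B Proof of Theorems

### B.1 Assumptions

**Assumption 1** (Smoothness). Every $F_n$ is $L$-smooth, and $F$ is bounded below.

**Assumption 2** (Unbiased Gradient). Each oracle call uses fresh independent randomness and has mean $\nabla F_n(\psi)$.

**Assumption 3** (Bounded Variance). The oracle of client $n$ has variance at most $\sigma_n^2$. We write $\sigma^2=\sum_nw_n\sigma_n^2$.

**Assumption 4′** (Bounded Dissimilarity). For all $\psi$, $\sum_nw_n\|\nabla F_n(\psi)-\nabla F(\psi)\|^2\le H^2$. FedPAC's second-moment bound $G^2$ implies this with $H=G$.

**Assumption 5** (Uniform Sampling). Each round uses an independent, uniformly random set of $M$ clients.

**Assumption 6′** (Symmetry). $F$ is symmetric in the prototypes.

### B.2 Convergence Analysis

**Lemma 1** (A Single Potential). *Let $F$ be $L$-smooth and symmetric. For every $(\theta,\rho)$ there is an $L$-smooth $\varphi:\mathbb R^d\to\mathbb R$ with $\nabla\varphi(\rho)=\nabla_\rho F(\theta,\rho)$.*

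*Proof.* Write $\nabla_\rho F(\theta,\rho)=(g_k)_k$ and set

$$c_{kj}=\tfrac12\langle g_k+g_j,p_j-p_k\rangle+\tfrac L4\|p_j-p_k\|^2-\tfrac1{4L}\|g_j-g_k\|^2 .$$

Let $\pi$ be a permutation. By symmetry, $F(\theta,\cdot)$ has the same value at $(p_{\pi(k)})_k$ as at $\rho$, and its gradient there is $(g_{\pi(k)})_k$. The necessity of (8), applied to these two points of $(\mathbb R^d)^K$, gives $\sum_kc_{k,\pi(k)}\ge0$.

Since $c_{kk}=0$, taking $\pi$ to be a cycle shows that the complete directed graph with lengths $c_{kj}$ has no negative cycle. Let $f_j$ be the shortest-path distance from vertex 1 to vertex $j$. Then $f_j-f_k\le c_{kj}$ for all $k,j$. The sufficiency of (8), now in $\mathbb R^d$, provides $\varphi$. ∎

**Proof of Theorem 1.** Let $g=\nabla_\rho F(\psi)$ and take $\varphi$ from Lemma 1. Using $\chi=\varphi/L$ in (3), followed by (4) and (2), we obtain

$$\langle g,z\rangle+\tfrac L2\|z\|^2\le L\mathcal L(z)+sD(\varphi)\le s\langle g,v^\rho\rangle+\tfrac{Ls^2}2\|v^\rho\|^2+LsV+L\delta .$$

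Smoothness in the joint variable gives

$$F(\psi^+)\le F(\psi)+s\langle\nabla_\theta F(\psi),v^\theta\rangle+\tfrac{Ls^2}2\|v^\theta\|^2+\langle g,z\rangle+\tfrac L2\|z\|^2 .$$

Combining the two inequalities proves the theorem. ∎

Theorem 2 needs two standard lemmas. We condition on the current point $\psi$ and define local trajectories for all clients, independently of $S$. Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and

$$u_n=\nabla F_n(\psi),\qquad m_n^2=\|u_n\|^2+\sigma_n^2/E,\qquad d_n=-v_n/(\eta E).$$

Decompose $d_n=u_n+\xi_n+b_n$. Here $\xi_n$ is the average of the $E$ gradient noises, and $b_n=\frac1E\sum_{e<E}(\nabla F_n(\psi_n^e)-u_n)$.

**Lemma 2** (Local Updates). *If $\kappa<1$, then $\mathbb E\xi_n=0$, $\mathbb E\|\xi_n\|^2\le\sigma_n^2/E$, and*

$$\|d_n\|_{L^2}\le\frac{m_n}{1-\kappa},\qquad\|b_n\|_{L^2}\le\frac{\kappa m_n}{1-\kappa}.$$

*Proof.* The noises are martingale differences, which gives the claims about $\xi_n$. For the same reason, the sum of $eu_n$ and the first $e\le E$ noises has $L^2$ norm at most $Em_n$.

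Let $x=\max_{e\le E}\|\psi_n^e-\psi\|_{L^2}$, which is finite by induction on $e$. Smoothness gives $x\le\eta Em_n+\kappa x$. The remaining claims follow from $\|d_n\|_{L^2}\le x/(\eta E)$ and $\|b_n\|_{L^2}\le Lx$. ∎

**Lemma 3** (Client Sampling). *For fixed vectors $x_n$, the sum $\sum_{n\in S}a_nx_n$ has mean $\bar x=\sum_nw_nx_n$ and variance at most $q\sum_nw_n\|x_n\|^2$.*

*Proof.* The sum is the mean of a sample drawn without replacement from the vectors $Nw_nx_n$. Its variance is zero if $M=N$. Otherwise it equals

$$\frac{N-M}{M(N-1)}\cdot\frac1N\sum_n\|Nw_nx_n-\bar x\|^2\le\frac{N-M}{M(N-1)}\sum_nNw_n^2\|x_n\|^2 .$$

Now use $Nw_n\le\omega$. ∎

**Proof of Theorem 2.** Put

$$X=\|\nabla F(\psi)\|^2,\qquad B^2=\sum_nw_nm_n^2,\qquad t=\frac\kappa{1-\kappa},\qquad\bar d=\sum_{n\in S}a_nd_n .$$

Then $sv=-\alpha\bar d$, and Assumption 4′ gives $\kappa B^2\le\kappa X+\Phi$. Lemmas 2 and 3 yield

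$$\mathbb E\langle\nabla F(\psi),\bar d\rangle\ge X-tB\sqrt X,\qquad Ls\,\mathbb EV\le\frac{\alpha\kappa B^2}{(1-\kappa)^2}.$$

Given $S$, the $\xi_n$ are independent and centered. Therefore

$$\mathbb E\Big\|\sum_{n\in S}a_n(u_n+\xi_n)\Big\|^2\le(1+q)X+\nu^2,\qquad\mathbb E\Big\|\sum_{n\in S}a_nb_n\Big\|^2\le(1+q)t^2B^2 .$$

The quantity $\mathbb E\|\bar d\|^2$ is at most twice the sum of these two bounds. Theorem 1 now gives

$$\frac{\mathbb EF(\psi^+)-F(\psi)-L\mathbb E\delta_r}\alpha\le-(1-\beta)X+tB\sqrt X+\beta t^2B^2+\frac{\kappa B^2}{(1-\kappa)^2}+L\alpha\nu^2. \tag{10}$$

For $\kappa\le1/16$ and $\beta\le1/4$,

$$tB\sqrt X\le\frac t{2\sqrt\kappa}(X+\kappa B^2)\le\frac{8\sqrt\kappa}{15}(X+\kappa B^2),\qquad\frac{1+\beta\kappa}{(1-\kappa)^2}\le1+3\kappa .$$

The total coefficient of $\kappa B^2$ in (10) is thus at most $1+3\kappa+\frac8{15}\sqrt\kappa\le1+2\sqrt\kappa$. Substitute $\kappa B^2\le\kappa X+\Phi$ and use $\frac8{15}\sqrt\kappa+\kappa(1+2\sqrt\kappa)\le\sqrt\kappa$ to get

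$$\mathbb EF(\psi^+)\le F(\psi)-\alpha(1-\beta-\sqrt\kappa)X+\alpha\big[L\alpha\nu^2+(1+2\sqrt\kappa)\Phi\big]+L\mathbb E\delta_r. \tag{11}$$

Taking total expectations and summing over the rounds proves (6). Bound (7) follows because $\delta=0$, $1-\beta-\sqrt\kappa\ge1/2$ and $1+2\sqrt\kappa\le3/2$. ∎

For averaging by index, the term $\kappa B^2/(1-\kappa)^2$ is absent from (10). The estimate $tB\sqrt X\le(X+t^2B^2)/2$ then recovers the known floor $O(\kappa\Phi)$.

**Proof of Corollary 1.** Reading $1/0$ as $\infty$, choose

$$\alpha=\min\left\{\frac1{4L(1+q)},\frac1{L\sqrt{8qR}},\sqrt{\frac{F_0ME}{2L\omega\sigma^2R}}\right\},\qquad\eta\le\min\left\{\frac1{16LE},\frac1{12L^2E\alpha R},\frac{F_0}{3L\alpha R\sigma^2}\right\}.$$

Inequality (11) uses the dissimilarity only at the current point. A nonnegative $L$-smooth function satisfies $\|\nabla F_n\|^2\le2LF_n$, so we may replace $H^2$ by $2LF(\psi)$.

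Our choices ensure

$$2L^2\alpha^2q+3L\alpha\kappa\le\frac1{2R},\qquad\frac{L\alpha^2\omega\sigma^2}{ME}+\frac32\alpha L\eta\sigma^2\le\frac{F_0}R .$$

With $f_r=\mathbb EF(\psi_r)$, it follows that

$$f_{r+1}+\frac\alpha2\mathbb E\|\nabla F(\psi_r)\|^2\le\Big(1+\frac1{2R}\Big)f_r+\frac{F_0}R .$$

By induction, $f_r\le(1+3r/R)F_0\le4F_0$ for $r\le R$. Summing bounds the average squared gradient norm by $8F_0/(\alpha R)$, which is the claim. ∎

**Proof of Corollary 2.** The matrix $K\mathbf Q$ has row sums $1/M$ and column sums 1. Hence

$$D(\chi)=\sum_{i,k}K\mathbf Q_{ik}\big(\chi(y_i)-\chi(p_k)\big).$$

Put $W=\sum_{i,k}K\mathbf Q_{ik}\|y_i-p_k\|^2$. For $z$ in (5), Jensen's inequality gives $\|z\|^2\le s^2W$. Taylor's inequality bounds the supremum in (3) by $sW/2$. Thus $\mathcal L(z)\le s(s+1)W/2$.

With both marginals fixed, FedPAC's cost $-\langle y,p\rangle$ is equivalent to $\frac12\|y-p\|^2$. So $\mathbf Q$ minimizes $W/(2K)$ minus $\varepsilon_{\rm ot}$ times the Shannon entropy. The plan given by the true indices has $W=V$ and entropy $\log(MK)$, while every plan has entropy at most $\log(MK^2)$. Therefore $W\le V+2\varepsilon_{\rm ot}K\log K$.

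It follows that (4) holds with $\delta_r=s^2V/2+s(s+1)\varepsilon_{\rm ot}K\log K$. Finally, $\mathbb EV\le\eta^2E^2G^2$. ∎

### B.3 Lower Bound

**Proof of Theorem 3.** We build a block of prototypes that has a large gradient but is reproduced exactly by the pool. We then hide it among many inactive blocks. If the server disturbs many blocks at once, the objective switches to a second problem that also cannot be solved in $R$ rounds. Auxiliary notation is local to this proof.

Set $p=\epsilon/(3^{R+2}+NR)$ and $(L_0,\sigma_0^2,H_0^2)=(1-\epsilon)(L,\sigma^2,H^2)$. Define $b,\ell,\lambda,h\ge0$ by

$$b=1-\eta L_0,\qquad\ell^2=\frac{\eta(\sigma_0^2+EH_0^2)}{L_0(2-\eta L_0)},$$

$$\lambda^2=b^2+\frac{\eta^2\sigma_0^2}{\ell^2}=1-\frac{\eta^2EH_0^2}{\ell^2},\qquad(\eta Eh)^2=(1-\lambda^{2E})\ell^2 .$$

Then $0<b<\lambda\le1$. The inequality $1-\lambda^{2E}\le E(1-\lambda^2)$ gives $h\le H_0$. The conditions $H=0$, $h=0$ and $\lambda=1$ are equivalent. Also,

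$$(\tfrac12-\epsilon)\Phi<L_0^2\ell^2\le\tfrac{16}{31}\Phi. \tag{12}$$

Give each client a sign $\varsigma_n\in\{\pm1\}$, with equally many of each sign if $H>0$.

**Step 1: a block that the pool reproduces.** A block is a vector $x\in(\mathbb R^d)^J$. Let $\bar x$ replace each entry by the mean entry, and let $x^\circ=x-\bar x$. Put $\mathbf e=J^{-1/2}(e_1,\dots,e_1)$, where $e_1$ is the first basis vector of $\mathbb R^d$. The maps

$$T_\pm(x)=\bar x+\lambda^Ex^\circ\pm\eta Eh\,\mathbf e$$

are invertible and commute with permutations of the entries.

If $H=0$, take $J=2$ and $x^*=(\ell/\sqrt2)(e_1,-e_1)$.

If $H>0$, take $J=2^Z$, index the entries by $u\in\{\pm1\}^Z$, and define

$$x_u^*=J^{-1/2}\eta Eh\sum_{k=0}^{Z-1}\lambda^{Ek}u_k\,e_1,\qquad(\Sigma_\pm x)_u=x_{(\pm1,u_0,\dots,u_{Z-2})}.$$

Direct calculation gives

$$\bar x^*=0,\qquad\|x^*\|^2=\ell^2(1-\lambda^{2EZ}),\qquad\|\Sigma_\pm x^*-T_\pm(x^*)\|=\eta Eh\lambda^{EZ}\le\ell\lambda^{EZ}.$$

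Together, $\Sigma_+x$ and $\Sigma_-x$ contain every entry of $x$ exactly twice.

Call $x$ *regular* if some rearrangement of it is within distance $\tau$ of $x^*$. For $H>0$ and regular $x$, let $\Pi x$ be the rearrangement nearest to $x^*$, with ties between rearrangements broken lexicographically. Set $\hat T_\pm(x)=\Pi^{-1}\Sigma_\pm\Pi x$. The multiset of entries of $\hat T_\pm(x)$ depends only on the multiset of entries of $x$. Since $\|\Sigma_\pm\|=\sqrt2$ and $T_\pm$ is 1-Lipschitz,

$$\|\hat T_\pm(x)-T_\pm(x)\|\le r_0:=\ell\lambda^{EZ}+3\tau .$$

For $H=0$, put $r_0=0$. By (12), we can choose $Z$ large and $\tau\in(0,\ell)$ small so that

$$L_0(\|x^*\|-\tau)\ge\sqrt{(\tfrac12-\epsilon)\Phi},\qquad\sigma_0^2\Big(1+\frac\tau\ell\Big)^2+\frac{r_0^2}{p\eta^2}\le\sigma^2, \tag{13}$$

and so that $2\tau<\eta h$ when $H>0$.

**Step 2: objectives and oracle on one block.** Define $f_0$ by $f_0(0)=0$ and $f_0'(t)=L_0\max\{0,\min(t,4\ell-t)\}$. Choose a bounded smooth function $\operatorname{clip}:\mathbb R\to\mathbb R$ that is the identity for $|t|\le\eta Eh+\ell$, with $|\operatorname{clip}'|\le1$ and $h|\operatorname{clip}''|\le L_0$. Let

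$$f_\varsigma(x)=f_0(\|x^\circ\|)-\varsigma h\operatorname{clip}(\langle\mathbf e,x\rangle),\qquad\varsigma=\pm1 .$$

The two terms act on orthogonal subspaces. Hence $f_\varsigma$ is symmetric, bounded and $L_0$-smooth, with $\|\nabla f_\varsigma\|^2\le4L_0^2\ell^2+h^2$. On the compact set

$$\mathcal K=\{x:\|x^\circ\|\le\ell+\tau,\ \|\bar x\|\le\eta Eh+\tau\}$$

its gradient is $L_0x^\circ-\varsigma h\mathbf e$.

At $x\in\mathcal K$, the oracle of a client with sign $\varsigma$ acts as follows.

1. It lets $\Pi$ be the identity with probability $b/\lambda$, and a uniformly random permutation otherwise. It sets $Y=\bar x+\lambda\Pi x^\circ+\varsigma\eta h\mathbf e$.
2. If $H>0$ and $Y=T_\varsigma(x')$ for a regular $x'$, it replaces $Y$ by $Y+\iota(\hat T_\varsigma(x')-Y)$. The independent variable $\iota$ equals 1 with probability $1-p$, and equals $-(1-p)/p$ otherwise.
3. It returns $(x-Y)/\eta$, so that the local step moves to $Y$.

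A uniform permutation of $x^\circ$ has mean zero. After item 1, therefore,

$$\mathbb EY=x-\eta\nabla f_\varsigma(x),\qquad\mathbb E\|Y-\mathbb EY\|^2=(\lambda^2-b^2)\|x^\circ\|^2\le\eta^2\sigma_0^2(1+\tau/\ell)^2 .$$

Item 2 adds a conditionally centered vector with second moment at most $r_0^2/p$. By (13), the oracle is unbiased and has variance at most $\sigma^2$.

Now start from a regular $x$. Without item 2, the state after $k\le E$ steps is a rearrangement of $\bar x+\lambda^kx^\circ+\varsigma k\eta h\mathbf e$, which lies in $\mathcal K$. If $H=0$, every client thus returns a rearrangement of $x$.

If $H>0$, the $\mathbf e$-coordinate of this state is within $\tau$ of $\varsigma k\eta h$. The $\mathbf e$-coordinate of $T_\varsigma(x')$, for regular $x'$, is within $\tau$ of $\varsigma E\eta h$. Since $2\tau<\eta h$, item 2 applies at step $E$ and at no earlier step. When $\iota=1$, the client returns a rearrangement of $\hat T_\varsigma(x)$. The signs are balanced and all clients participate. In both cases we conclude:

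> **(∗)** From a regular block $x$, the pool consists of $M$ copies of the entries of $x$, except with probability at most $Np$.

**Step 3: the full instance.** Choose a smooth symmetric function $c\ge0$ on blocks with $c(x^*)=0$ and $c(x)=1+\|x\|^2$ for every irregular $x$. For example, multiply $1+\|x\|^2$ by one minus a bump function at each rearrangement of $x^*$. The Hessian of $c$ is bounded by some $L_c$.

Choose also a periodic $L_0$-smooth function $B\ge0$ on $\mathbb R$. Its derivative equals $\pm L_0\ell$ outside two *turning intervals* per period, each of length $2\ell$. Take the period so long that at most a fraction $p$ of it lies within distance $\eta EL_0\ell$ of a turning interval.

Set $t_{\max}=\lceil2/p\rceil$. Let $\Lambda\ge\max_{\mathcal K}c$ be large, as specified below, and put $m=\lceil t_{\max}\Lambda/p\rceil$ and $K=mJ$. Split $\rho$ into $m$ groups of $J$ prototypes. Let $x_j$ be group $j$ measured from a center $o_j\in\mathbb R^d$, and let $C(\rho)=\sum_jc(x_j)$.

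Draw three hidden parameters independently and uniformly: a block $i\in\{1,\dots,m\}$, a threshold $t\in\{1,\dots,t_{\max}\}$, and a phase $\theta^*$ in one period of $B$. Fix a smooth $A:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define

$$g(\rho)=A\big(C(\rho)/\Lambda-t\big),\qquad\tilde F_n(\theta,\rho)=(1-g)f_{\varsigma_n}(x_i)+gB(\theta-\theta^*).$$

The Hessian of $C$ is block diagonal, so $C$ is $L_c$-smooth. As $C\ge0$, we have $\|\nabla C\|^2\le2L_cC$. Since $g$ varies only where $C\le(t_{\max}+1)\Lambda$, it follows that

$$\|\nabla g\|=O(\Lambda^{-1/2}),\qquad\|\nabla^2g\|=O(\Lambda^{-1}),$$

with constants independent of $m$, the centers and the hidden parameters. The functions $f_\pm$ and $B$ are bounded and have bounded gradients. By the product rule, up to errors $O(\Lambda^{-1/2})$:

- $\tilde F_n$ is $L_0$-smooth;
- its gradient is within $h$ of the average gradient, and equals it exactly if $H=0$;
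- its squared gradient norm is at most $4L_0^2\ell^2+h^2$.

By (12), $4L_0^2\ell^2\le\frac4{31}(\sigma^2+H^2)$. We can therefore fix $\Lambda$ so that smoothness holds with $L$, dissimilarity holds with $H$, and the squared gradient norm plus $\sigma^2$ is at most $2(\sigma^2+H^2)$.

It remains to symmetrize. The function $\tilde F_n$ is invariant under permutations within groups. It equals $B(\theta-\theta^*)$ when $\rho$ lies outside the compact set $\mathcal C=\{C\le(t_{\max}+1)\Lambda\}$. Place the centers so far apart that every permutation which moves an index to another group maps $\mathcal C$ to a disjoint set.

On each permuted copy of $\mathcal C$, define $F_n$ and $C$ by first rearranging $\rho$ into $\mathcal C$. Elsewhere set $F_n=B(\theta-\theta^*)$ and $C=\infty$. Then $F_n$ is symmetric. Near every point it equals $\tilde F_n$ composed with a fixed permutation, so all the bounds above persist.

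Where $C\le t\Lambda$ and $x_i\in\mathcal K$, the gradient of $F_n$ is $\nabla f_{\varsigma_n}(x_i)$ on block $i$ and zero elsewhere. At these points use the oracle of Step 2. At all other points return the exact gradient. All the required assumptions now hold.

Let $\psi_0$ have $\theta=0$ and every block equal to $x^*$. The clipped terms cancel in the average, so $F\ge0$ and $\Delta\le L_0\ell^2/2\le\Phi/(3L)$.

**Step 4: what the server observes.** Call a point $(\theta,\rho)$ *exceptional* if one of the following holds:

- $|C(\rho)/\Lambda-t|<1$;
- $\theta-\theta^*$ is within $\eta EL_0\ell$ of a turning interval;
- $C(\rho)\le(t-1)\Lambda$ and block $i$ is irregular.

For a fixed point, each event has probability at most $p$ over the hidden parameters. For the first, at most two values of $t$ qualify. For the third, each irregular block contributes at least 1 to $C$, so at most $t_{\max}\Lambda\le pm$ blocks are irregular.

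At a point that is not exceptional, there are two cases.

*Case $C\ge(t+1)\Lambda$.* The prototypes do not move. All clients return $\theta+\eta EL_0\ell$, or all return $\theta-\eta EL_0\ell$. The gradient norm of $F$ is $L_0\ell$.

*Case $C\le(t-1)\Lambda$.* Block $i$ is regular and is the only part that moves. Since $\Lambda\ge\max_{\mathcal K}c$, every oracle call of the round has $C\le t\Lambda$ and follows Step 2. By (∗), except with probability $Np$, the server receives the unchanged $\theta$ and $M$ copies of its own prototypes. The gradient norm of $F$ is $L_0\|x_i^\circ\|\ge L_0(\|x^*\|-\tau)$.

In both cases, (12) and (13) give $\|\nabla F\|^2\ge(\frac12-\epsilon)\Phi$. Unless (∗) fails, the server sees one of three responses: the pool is unchanged, and $\theta$ has moved by $0$ or $\pm\eta EL_0\ell$.

Fix the server's private randomness and the sampled sets. Feeding it every sequence of these three responses produces a tree of at most $3^{R+1}$ points, including all possible outputs. This tree does not depend on $(i,t,\theta^*)$. The probability that it contains an exceptional point is at most $3^{R+2}p$.

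If it contains none, the actual run stays in the tree except with probability at most $NRp$. The total failure probability is therefore at most $(3^{R+2}+NR)p=\epsilon$. By averaging, some fixed choice of $(i,t,\theta^*)$ has failure probability at most $\epsilon$. ∎
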